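# Stochastic Complexity, Pitman–Yor Mixtures and Distribution-Free Testing of Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic complexity test of homogeneity declares several samples different when describing them separately is no more expensive than describing their union. For a mixture code this is the Bayes factor test that puts the same prior on every unknown density. We show that its type I error can be controlled for all distributions at a logarithmic cost in code length. On a sample space such as an interval or $\mathbb R^d$, every prior on densities has a modification whose code is at most $O(\log n)$ longer on every sample, and whose test has size bounded by a prescribed negative power of the smallest sample size. The bound holds in finite samples, uniformly over exchangeable data. The proof rests on a sharp inequality for Pitman–Yor mixtures, valid for every kernel and base measure. For proportionally growing samples, the modified test is consistent against all alternatives in the Kullback–Leibler support of the original prior. In the same regime we construct one prior on the unit interval that is strongly consistent for all distributions, attains the optimal type II error exponent, and has redundancy of minimax order for densities with Lipschitz logarithm.

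**2020 Mathematics Subject Classifications:** 62G10, 62B10, 62F15, 62G20

**Key Words and Phrases:** Bayes factor, Histogram, Minimum description length, Pitman–Yor process, Stochastic complexity, Test of homogeneity

## 1. Introduction

A transmitter holding several batches of measurements can encode each batch on its own, or merge them and encode the result. If the batches have a common source, merging ought to be cheaper, because the source is learned only once. If the sources differ, separate descriptions ought to be cheaper. The minimum description length principle [15] turns this into a test. Given a code length $C$, samples $X_1,\dots,X_k$ and their union $Z$, homogeneity is rejected when

$$\sum_{i=1}^k C(X_i)\le C(Z). \tag{1}$$

No critical value has to be chosen. When $C$ is the negative logarithm of a marginal likelihood, (1) is the Bayes factor test of [3, 5].

Qian, Gabor and Gupta [13] studied this procedure for histograms with equal subintervals, and Qian [12] for subintervals of variable width. Under conditions on the densities and the widths, Theorem 5 of [12] gives asymptotic power one. Under the null hypothesis it says only that the two sides of (1) differ by $o(n)$, where $n$ is the total sample size. This leaves the sign of the difference, and so the type I error, undetermined. The same difficulty occurs in Bayesian nonparametrics. Holmes et al. [5] prove consistency for a Pólya tree truncated at a fixed depth, and Beraha et al. [1] leave null consistency open for a model built from Dirichlet process mixtures.

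Error guarantees have been obtained by departing from (1). Ryabko and Astola [16] replace the pooled code length by an empirical entropy on finite partitions. Other authors encode or predict the sample labels [17, 14], split the data [9], couple the distributions in a joint prior [19], or fit the null prior to the alternative by an information projection [4].

The obstacle to analysing (1) itself is the redundancy of the pooled code. Kraft's inequality prevents the left side from falling far below the Shannon complexity. The right side, however, typically exceeds the Shannon complexity by a power of $n$, and by an uncontrolled amount if the model is wrong. We avoid estimating this redundancy. Instead we build codes in which descriptions of the separate samples can always be joined into a description of their union.

Section 2 shows that Pitman–Yor mixtures with positive discount have this property up to an explicit polynomial factor. It then gives the main result, Theorem 2: an arbitrary prior can be modified, at a cost of $O(\log n)$, so that pooling wins for all but a polynomially small fraction of the ways of dividing any data set into large samples. Section 3 derives the size and power of the test, shows that no support condition on the prior can replace the modification, and constructs two priors on the unit interval. The proofs are in Section 4.

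The results concern modified codes. We do not decide whether the unmodified procedure of [12] controls its type I error.

## 2. Superposition Codes for Data Description

Logarithms are natural unless a base is shown. Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space. A *code* is a family of nonnegative measurable functions $M(x^n)$, $n\ge1$, symmetric in $x_1,\dots,x_n$ and satisfying Kraft's inequality $\int M\,d\mu^n\le1$. Its length function is $C=-\log M$. The term accounting for the precision of the data is omitted, since it cancels from (1).

For a function $f$ on $\mathcal X$ write $f(x^n)=\prod_j f(x_j)$. A *prior* $\Pi$ is the law of a jointly measurable random density. It defines the code $M(x^n)=\int f(x^n)\,d\Pi(f)$, whose length is the *stochastic complexity*.

Let $k\ge2$ samples $X_1,\dots,X_k$ have positive sizes $n_1,\dots,n_k$ with sum $n$. In finite-sample bounds we label them so that $n_1$ is largest. Put

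$$B=\frac{\prod_{i=1}^k M(X_i)}{M(Z)}, \tag{2}$$

with the conventions $0/0=\infty/\infty=0\cdot\infty=0$. The test rejects when $B\ge1$.

For fixed pooled data $z^n$, let $\operatorname{Av}$ denote the average over the $n!/\prod_i n_i!$ allocations of the observations to the $k$ samples. If $Z$ is exchangeable, a bound on $\operatorname{Av}B^s$ that holds for every $z^n$ is also a bound on $EB^s$.

Fix $0\le\sigma<1$ and $\theta>-\sigma$. The Pitman–Yor weights [11] are $w_j=V_j\prod_{l<j}(1-V_l)$, where the $V_j\sim\mathrm{Beta}(1-\sigma,\theta+j\sigma)$ are independent. Write $(a)_m=a(a+1)\cdots(a+m-1)$ and

$$c_m=\frac1{m!}\prod_{j=1}^{m-1}(\theta+j\sigma),\qquad s_n=\frac{(\theta+1)_{n-1}}{n!},\qquad u_n=\frac{(\sigma)_n}{n!}.$$

Among $n$ independent draws from these weights, the pattern of ties is a given partition $\pi$ of $\{1,\dots,n\}$ with $m$ blocks with probability

$$\phi(\pi)=\frac{m!\,c_m}{n!\,s_n}\prod_{S\in\pi}(1-\sigma)_{|S|-1}; \tag{3}$$

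see Theorem 3.2 of [10]. For any family $q$ of nonnegative symmetric functions define

$$\tilde M(x^n)=\sum_\pi\phi(\pi)\prod_{S\in\pi}q(x_S). \tag{4}$$

If $q(x^n)=Ef(x^n)$ for a random function $f$, then (4) is the expected likelihood of the superposition $\sum_jw_jf_j$ of independent copies of $f$. Thus (4) includes the marginal likelihood of every Pitman–Yor mixture, whatever its kernel and base measure.

**Theorem 1.** *Let $B$ be formed from $\tilde M$. For every $q$, all sample sizes and every $z^n$,*

$$\operatorname{Av}B\le K:=\frac{s_n}{\prod_i s_{n_i}}\max\left\{\frac1{c_k},\ \frac{\prod_i c_{n_i}}{c_n}\right\}. \tag{5}$$

*(a). If $\sigma>0$, then $K$ is of exact order $(\prod_in_i/n)^\beta$ with $\beta=\max(1,\theta/\sigma)-\theta$, the implied constants depending only on $\sigma,\theta,k$. If $\theta=\sigma$, then $K=u_n/\prod_iu_{n_i}$. If $\sigma=0$, then $K=(\theta)_n/\prod_i(\theta)_{n_i}$.*

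*(b). Suppose that $\theta\ge\sigma$, or that the sample sizes are equal. For the given sizes and every $\varepsilon>0$, there is a Pitman–Yor mixture of histograms on $[0,1)$ for which uniform samples give $|B-K|<\varepsilon$ with probability at least $1-\varepsilon$.*

By Markov's inequality, rejecting when $B\ge K/\alpha$ is a level $\alpha$ test for every Pitman–Yor mixture, however badly the model is specified. The discount $\sigma$ matters. For Dirichlet process mixtures, where $\sigma=0$, the constant $K$ is exponentially large for proportional sample sizes. By (b), no polynomial critical value is then valid for all kernels.

Taking $q$ to be an arbitrary code gives a first answer to the problem. It applies, for example, to a two-part histogram code with optimized break points, provided that the break points are encoded so that Kraft's inequality holds.

**Corollary 1.** *For every code length $C$ and every $\alpha\in(0,1]$ there is a code length $C^\dagger$ with*

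$$C^\dagger(x^n)\le C(x^n)+\tfrac32\log n+\log(4/\alpha)$$

*whose test has size at most $\alpha^{k-1}$, for all $k$, all sample sizes and all exchangeable data.*

This code is not normalized. The main theorem stays within the class of priors, so that its test statistic is an ordinary Bayes factor, and it makes the size tend to zero.

Fix $r\ge3$ and a partition $A_1,\dots,A_r$ of $\mathcal X$ into sets of positive measure. For a density $f$, let $f^\circ=f/\int_{A_t}f\,d\mu$ on $A_t$. If this integral is zero, we use the version of $f$ that vanishes on $A_t$, and let $f^\circ$ there be a fixed density on $A_t$, the uniform one when $A_t$ is a bounded interval. Given a prior $\Pi$, let $\Pi^*$ be the law of the density

$$f^*(x)=\xi_t\sum_{j\ge1}w_jf_j^\circ(x),\qquad x\in A_t. \tag{6}$$

Here $(\xi_1,\dots,\xi_r)$ is uniform on the simplex, the $w_j$ are Pitman–Yor weights with $\sigma=\theta=1/2$, the $f_j$ have law $\Pi$, and these ingredients are independent. The construction depends neither on $k$ nor on the sample sizes.

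**Theorem 2.** *Let $\Pi$ be any prior, and let $C$ and $C^*$ be the stochastic complexities of $\Pi$ and $\Pi^*$.*

*(a). For every $x^n$, $\ C^*(x^n)\le C(x^n)+r\log(n+1)+\log2$.*

*(b). Let $B$ be formed from $\Pi^*$, and put $K_r=\{2\cdot12^{r-1}(r-1)!\}^{1/3}$. For all $k$, all sample sizes and every $z^n$,*

$$\operatorname{Av}B^{1/3}\le\prod_{i=2}^kK_r\,n_i^{-(r-2)/6}. \tag{7}$$

A logarithmic cost is necessary for (7). To see this, let $\Pi$ be concentrated at one density $f$, and let $M'$ be any code that is at most $\ell(n)$ longer. For two samples of size $N$ from $f$ we have $B\ge e^{-2\ell(N)}f(Z)/M'(Z)$, so Jensen's inequality gives $EB^{1/3}\ge e^{-2\ell(N)/3}$. Hence (7) forces $\ell(N)\ge\frac{r-2}4\log N-O(1)$.

## 3. Testing Homogeneity by Code Length

Let $X_1,\dots,X_k$ be independent random samples from distributions $P_1,\dots,P_k$. The null hypothesis is $H_0:P_1=\dots=P_k$. Asymptotic statements use the following condition.

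**(A)** The number $k$ is fixed, $X_i$ consists of the first $n_i=n_i(n)$ terms of an i.i.d. sequence, and $n_i/n\to\lambda_i>0$.

We write $D$ for Kullback–Leibler divergence. A density $f$ is in the *Kullback–Leibler support* of $\Pi$ if $\Pi\{g:D(f\|g)<\varepsilon\}>0$ for all $\varepsilon>0$. When the $P_i$ have densities $f_i$, put

$$\bar f=\sum_i\frac{n_i}nf_i,\qquad \Delta=\sum_in_i\Big(1-\int\sqrt{f_i\bar f}\,d\mu\Big),\qquad \delta_n=e^{-\Delta/2}+(n+1)^{k-1}e^{-\Delta/4}.$$

**Theorem 3.** *Let $\Pi$ be any prior, with code $M$, and let $B$ be formed from $\Pi^*$.*

*(a). Under $H_0$, for any common distribution, and more generally whenever $Z$ is exchangeable,*

$$P(B\ge1)\le\prod_{i=2}^kK_r\,n_i^{-(r-2)/6}. \tag{8}$$

*If $r\ge9$ and (A) holds, then $B\to0$ a.s. under $H_0$.*

*(b). Suppose the $P_i$ have densities $f_i$ and are not all equal. Let $R_i=E\log\{f_i(X_i)/M(X_i)\}$ be the redundancy of the original code. Then*

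$$P(\log B\le\Delta/2)\le\delta_n+\frac4\Delta\sum_i\{R_i+r\log(n+1)+2\}.$$

*(c). If in addition (A) holds and every $f_i$ is in the Kullback–Leibler support of $\Pi$, then $\liminf n^{-1}\log B>0$ a.s.*

In (a) the common distribution need not have a density, nor any relation to the prior. Part (b) shows that, for fixed $k$, a difference is detected once $\Delta$ is large compared with $\sum_iR_i+\log n$. We make no claim that this is the minimax separation rate.

The product form of (8) also allows the samples to be found by a search for change points, with no charge for describing their positions.

**Corollary 2.** *Let $r\ge9$, and take $L$ so large that $\eta=K_r\sum_{l\ge L}l^{-(r-2)/6}<1$. Consider an exchangeable sequence $Z$ of any length. The probability that some division of $Z$ into two or more consecutive segments, each of length at least $L$, has total code length at most $C^*(Z)$, in the sense that $B\ge1$, is at most $(1-\eta)^{-2}-1$.*

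Consistency theorems for priors usually assume that enough mass lies near the truth. No assumption of that kind is sufficient here, because adding mass to a prior can destroy null consistency.

**Theorem 4.** *Let $\Pi$ be a prior on Lebesgue densities on $[0,1)$ with no atom at the uniform distribution, and let $0<\varepsilon<1$. There is a prior $H$ on histograms such that, under the prior $(1-\varepsilon)\Pi+\varepsilon H$, two uniform samples of equal size give $B\to\infty$ a.s. along a deterministic sequence of sizes.*

For a suitable prior, the restriction on the alternatives in Theorem 3 can be removed as well. Let $\nu=\sum_iP_i$ and $g_i=dP_i/d\nu$, and define

$$J=\sum_i\lambda_iD\Big(P_i\,\Big\|\sum_j\lambda_jP_j\Big),\qquad \rho=\int\prod_ig_i^{\lambda_i}\,d\nu .$$

Unless $H_0$ holds, $J>0$ and $\rho<1$.

**Theorem 5.** *There is a prior on Lebesgue densities on $[0,1)$ with the following properties, for every $k$ and all Borel distributions $P_1,\dots,P_k$.*

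*(a). The conclusions of Theorem 3(a) hold with $r=16$.*

*(b). Under (A), $n^{-1}\log B\to J$ a.s.*

*(c). Under (A), $n^{-1}\log P(B<1)\to\log\rho\in[-\infty,0]$. Every sequence of tests whose sizes over $H_0$ are bounded away from one has $\liminf n^{-1}\log P(\text{accept})\ge\log\rho$.*

*(d). For each $l<\infty$, the redundancy $E\{C(X^n)+\log f(X^n)\}$ is $O(n^{1/3})$, uniformly over densities $f$ whose logarithm has Lipschitz constant at most $l$.*

Thus, under (A), one code eventually makes the correct decision for all distributions, including discrete and singular ones. For two samples, the rate $J$ is attained by the betting procedures of Ramdas [14], and the exponent in (c) by the kernel tests of Zhu et al. [22]. Theorem 5 attains both by the plain comparison (1), with a code that also compresses well. The order in (d) is minimax [20]. The histogram codes of [21, 12] have excess length of order $n^{1/3}(\log n)^{2/3}$.

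The constructions above involve a sum over partitions, and we do not claim that it can be evaluated efficiently in general. It can be for a natural code based on histograms of variable width.

Call the $2^d$ equal half-open subintervals of $[0,1)$ the dyadic intervals of depth $d$, and let $A_1,\dots,A_{16}$ be those of depth 4. Give these sixteen intervals masses that are uniform on the simplex. Inside each $A_t$, independently, use a Pitman–Yor mixture with $\sigma=\theta=3/4$ of uniform densities on dyadic intervals $I\subseteq A_t$. An interval of depth $4+h$ has base probability $v_I=2^{-2h-1}$.

**Theorem 6.** *This prior has the following properties, where $K'$ is an absolute constant.*

*(a). For all sample sizes and data, $\operatorname{Av}B^{1/3}\le\prod_{i=2}^kK'n_i^{-7/6}$. Under (A) and $H_0$, $B\to0$ a.s.*

*(b). If $g$ is a histogram whose $m$ bins are dyadic intervals of depth at most $d$, then $C(x^n)\le-\log g(x^n)+K'm\{\log(n+1)+d\}$ for every $x^n$.*

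*(c). Under (A), if the $P_i$ are not all equal and have densities with $\int f_i\log f_i<\infty$, then $\liminf n^{-1}\log B>0$ a.s.*

*(d). If the observations lie in distinct dyadic intervals of depth $d\ge4$, then $M(x^n)$ can be computed exactly in $O(n^5d)$ arithmetic operations.*

This last code is intended for continuous data. Ties make $M(Z)$ infinite, in which case $B=0$ by convention.

## 4. Proofs of the theorems

We begin with a family of histograms that imitates the uniform density up to a given sample size. It uses the classical construction of $b$-wise independent variables from polynomials [6].

**Lemma 1.** *Let $b,n\ge1$ and $\varepsilon>0$. There is a prior $H$ on finitely many nonuniform histograms, with code $M_H$, such that a uniform sample $Z^n$ satisfies the following with probability at least $1-\varepsilon$. For every nonempty $S\subseteq\{1,\dots,n\}$, $M_H(Z_S)$ equals $1$ if $|S|\le b$, and $0$ otherwise.*

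*Proof.* For a prime $p$, divide $[0,1)$ into $p^2$ equal intervals labelled by $(y,y')\in\mathbb F_p^2$. Choose a polynomial $g$ of degree less than $b$ uniformly at random. Let the density be $p$ on the intervals with $y'=g(y)$, and zero elsewhere.

Suppose the first labels $y$ of the observations are distinct. The values of $g$ at any $b$ or fewer of them are independent and uniform, so $M_H(Z_S)=1$ for $|S|\le b$. For larger $S$, $M_H(Z_S)=0$ unless some $b+1$ of the labels lie on the graph of one such polynomial. Given the first labels, this has probability $1/p$ for each set of $b+1$ observations. The total exceptional probability is at most $(n^2+2^n)/p$, and we take $p$ large. ◁

*Proof of Theorem 1.* Put $\omega(S)=(1-\sigma)_{|S|-1}q(z_S)$. The factor $m!$ in (3) counts the orderings of the blocks, so

$$n!\,s_n\tilde M(z^n)=\sum_{(S_1,\dots,S_m)}c_m\prod_{j=1}^m\omega(S_j), \tag{9}$$

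where the sum is over all ordered partitions of $\{1,\dots,n\}$. Apply (9) to each sample and sum over allocations. This gives

$$n!\Big(\prod_is_{n_i}\Big)\operatorname{Av}\prod_i\tilde M(X_i)=\sum\Big(\prod_ic_{m_i}\Big)\prod_S\omega(S). \tag{10}$$

A term on the right consists of an allocation together with an ordered partition of each sample $i$ into some number $m_i$ of blocks.

Concatenate these $k$ lists of blocks. The result is an ordered partition of $\{1,\dots,n\}$ into $m=\sum_im_i$ blocks. This map is injective: the first sample is the unique initial run of blocks of total size $n_1$, the second is the next run of total size $n_2$, and so on. (The counting is of the kind used in Lubell's proof of Sperner's lemma [8].) Comparing (9) and (10),

$$\operatorname{Av}\prod_i\tilde M(X_i)\le\frac{s_n}{\prod_is_{n_i}}\ \max_{1\le m_i\le n_i}\frac{\prod_ic_{m_i}}{c_m}\ \tilde M(z^n).$$

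Now $c_{j+1}/c_j=\sigma+(\theta-\sigma)/(j+1)$. Since $m_i\le m$, the ratio being maximized is nonincreasing in each $m_i$ when $\theta\le\sigma$, and nondecreasing when $\theta\ge\sigma$. Its maximum is $1/c_k$ in the first case and $\prod_ic_{n_i}/c_n$ in the second. This proves (5).

For $\sigma>0$, Stirling's formula gives $s_n\asymp n^{\theta-1}$ and $c_m\asymp\sigma^mm^{\theta/\sigma-1}$. For $\theta=\sigma$ we have $c_m=\sigma^{m-1}$ and $s_n=u_n/\sigma$. For $\sigma=0$ we have $c_m=\theta^{m-1}/m!$. Substitution proves (a).

For (b), first let $\theta\ge\sigma$, and use the prior of Lemma 1 with $b=1$ as base measure. On the event of that lemma only partitions into singletons contribute. Hence $\tilde M=c_N/s_N$ on any $N$ of the observations, and $B=K$.

Next let $\theta<\sigma$ and $n_i=b$ for all $i$. Take $H$ from Lemma 1 with this $b$ and error $\varepsilon/2$. Let the base measure give weight $w$ to $H$, and weight $1-w$ to the uniform density on $[0,\varepsilon/(2n))$. With probability at least $1-\varepsilon$, we have $q(Z_S)=w1\{|S|\le b\}$ for all nonempty $S$. As $w\to0$ the partitions with fewest blocks dominate, so

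$$\tilde M(X_i)\sim\frac{w(1-\sigma)_{b-1}}{b!\,s_b},\qquad \tilde M(Z)\sim\frac{c_k}{s_n}\Big(\frac{w(1-\sigma)_{b-1}}{b!}\Big)^k .$$

On this event $B$ does not depend on the data, and it tends to $s_n/(s_b^kc_k)=K$. ◁

We shall use the fact that, for $0<\sigma<1$, the sequence $u_n$ is decreasing and

$$u_n=\sigma\prod_{j=2}^n\Big(1-\frac{1-\sigma}j\Big)\ge\sigma\prod_{j=2}^n\Big(1-\frac1j\Big)^{1-\sigma}=\sigma n^{\sigma-1}. \tag{11}$$

Also, for $\sigma=\theta=1/2$ the partition with one block has probability $1/(2n-1)$, so

$$\tilde M(x^n)\ge q(x^n)/(2n-1). \tag{12}$$

*Proof of Corollary 1.* Take $q=e^{-C}$ and $\sigma=\theta=1/2$, and set $M^\dagger=\alpha u_n\tilde M$. This is a code, because each product in (4) has integral at most one. The length bound follows from (11) and (12). Theorem 1(a) gives $\operatorname{Av}B\le\alpha^{k-1}$, and Markov's inequality completes the proof. ◁

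*Proof of Theorem 2.* Let $N_t$ be the number of observations in $A_t$, and put $q(x^n)=\int f^\circ(x^n)\,d\Pi(f)$. Integrating the likelihood of (6) gives

$$M^*=G\tilde M,\qquad G(x^n)=\binom{n+r-1}{r-1}^{-1}\frac{\prod_tN_t!}{n!}. \tag{13}$$

A multinomial probability is at most one, so

$$f(x^n)=f^\circ(x^n)\prod_t\Big(\int_{A_t}f\,d\mu\Big)^{N_t}\le f^\circ(x^n)\frac{\prod_tN_t!}{n!}.$$

Integration over $f$ gives $M\le(n+1)^{r-1}Gq$. Together with (12) this proves (a).

For (b), write $B=B_G\tilde B$ according to (13). By Theorem 1 and (11),

$$\operatorname{Av}\tilde B\le\frac{u_n}{\prod_iu_{n_i}}\le\prod_{i=2}^k2\sqrt{n_i}. \tag{14}$$

Let $N=(N_{it})$ be the table counting the observations of sample $i$ in $A_t$. Under a random allocation this table has probability

$$\psi(N)=\frac{\prod_in_i!\prod_tN_t!}{n!\prod_{i,t}N_{it}!}.$$

From (13), $B_G=\zeta/\psi(N)$, where

$$\zeta=\frac{\binom{n+r-1}{r-1}}{\prod_i\binom{n_i+r-1}{r-1}}\le\Big(\frac n{n_1}\Big)^{r-1}\prod_{i=2}^k\frac{(r-1)!}{n_i^{r-1}}\le\prod_{i=2}^k\frac{2^{r-1}(r-1)!}{n_i^{r-1}}.$$

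The last step uses $n/n_1\le k\le2^{k-1}$. Therefore $\operatorname{Av}B_G^{1/2}=\zeta^{1/2}\sum_N\psi(N)^{1/2}$, and it remains to bound the sum.

The entries $N_{it}$ with $i\ge2$ and $t\le r-1$ determine the table. Reveal them in lexicographic order. Given the earlier entries, $N_{it}$ is hypergeometric with at most $n_i$ draws, so its variance is at most $v=n_i/4$. Let $(p_j)$ be this conditional law and $a$ its mean. By the Cauchy–Schwarz inequality,

$$\Big(\sum_j\sqrt{p_j}\Big)^2\le\sum_jp_j\Big(1+\frac{(j-a)^2}v\Big)\sum_{j\in\mathbb Z}\frac1{1+(j-a)^2/v}\le2(1+\pi\sqrt v)\le6\sqrt{n_i}.$$

Here the sum of a unimodal function over the integers was bounded by its maximum plus its integral. Summing out the entries in reverse order gives $(\sum_N\psi(N)^{1/2})^2\le\prod_{i\ge2}(6\sqrt{n_i})^{r-1}$. Hence

$$\big(\operatorname{Av}B_G^{1/2}\big)^2\le\prod_{i=2}^k12^{r-1}(r-1)!\,n_i^{-(r-1)/2}. \tag{15}$$

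Finally, Hölder's inequality gives

$$\big(\operatorname{Av}B^{1/3}\big)^3\le\big(\operatorname{Av}B_G^{1/2}\big)^2\operatorname{Av}\tilde B, \tag{16}$$

and (7) follows from (14) and (15). ◁

The next lemma reduces the question of power to the redundancy on the separate samples.

**Lemma 2.** *Let $B$ be formed from any code $M$, let the $P_i$ have densities $f_i$, and put $W=\sum_i\log\{f_i(X_i)/M(X_i)\}$. With probability at least $1-\delta_n$,*

$$\log B\ge\tfrac34\Delta-W. \tag{17}$$

*Consequently, if (A) holds, the $P_i$ are not all equal and $\limsup W/n\le0$ a.s., then $\liminf n^{-1}\log B>0$ a.s.*

*Proof.* All values of $M$ involved are a.s. finite, and (17) is trivial when $W=\infty$. Otherwise $\log B=U-V-W$, where

$$U=\sum_i\log\frac{f_i(X_i)}{\bar f(X_i)},\qquad V=\log\frac{M(Z)}{\bar f(Z)}.$$

We have $Ee^{-U/2}=\prod_i(\int\sqrt{f_i\bar f}\,d\mu)^{n_i}\le e^{-\Delta}$, so $P(U\le\Delta)\le e^{-\Delta/2}$.

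The multinomial distribution with $n$ trials and probabilities $n_i/n$ has a mode at $(n_1,\dots,n_k)$ and at most $(n+1)^{k-1}$ values. Expanding the product $\bar f(z^n)$ and keeping the terms that correspond to this mode gives

$$\bar f(z^n)\ge(n+1)^{1-k}\operatorname{Av}\prod_if_i(X_i).$$

Since $V$ is symmetric in the observations, Kraft's inequality yields $Ee^V\le(n+1)^{k-1}$. Thus $P(V\ge\Delta/4)\le(n+1)^{k-1}e^{-\Delta/4}$, which proves (17).

Under the further assumptions, the triangle inequality for Hellinger distance gives $\liminf\Delta/n>0$. Then $\sum_n\delta_n<\infty$, and the Borel–Cantelli lemma applies. ◁

*Proof of Theorem 3.* The bound (8) follows from (7) and Markov's inequality. If $r\ge9$ and (A) holds, then $\sum_nEB^{1/3}<\infty$ under $H_0$, so $B\to0$ a.s.

For (b), apply Lemma 2 to $M^*$. The negative part of $\log\{f_i(X_i)/M^*(X_i)\}$ has expectation at most $E\{M^*(X_i)/f_i(X_i)\}\le1$. By Theorem 2(a), it follows that $EW^+\le\sum_i\{R_i+r\log(n+1)+2\}$. Now bound $P(W\ge\Delta/4)$ by Markov's inequality.

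For (c) we use the standard argument going back to [18]. Let $\mathcal U=\{g:D(f_i\|g)<\varepsilon\}$. Jensen's inequality gives

$$\log\frac{f_i(X_i)}{M(X_i)}\le-\log\Pi(\mathcal U)+\sum_{j=1}^{n_i}\int\log\frac{f_i(X_{ij})}{g(X_{ij})}\,d\Pi(g\mid\mathcal U).$$

The summands are i.i.d. and integrable, with mean at most $\varepsilon$. Since $\varepsilon$ is arbitrary, the strong law and Theorem 2(a) give $\limsup W/n\le0$ a.s., and Lemma 2 applies. ◁

*Proof of Corollary 2.* A division into $k$ segments is determined by the position of its first longest segment in the list and the lengths of the other $k-1$ segments. Summing (8) over all divisions gives at most $\sum_{k\ge2}k\eta^{k-1}=(1-\eta)^{-2}-1$. ◁

*Proof of Theorem 4.* Choose weights $e_j$ proportional to $2^{-3^j}$, $j\ge1$, with sum $\varepsilon$. We construct priors $H_j$ and increasing integers $b_j$ by induction, and put $\varepsilon H=\sum_je_jH_j$.

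The measure $(1-\varepsilon)\Pi+\sum_{l<j}e_lH_l$ has no atom at the uniform distribution. By the strong law, the corresponding mixture of infinite product measures is singular to the uniform product measure. Its marginal likelihood $Q_j(Z^n)$ therefore tends to zero a.s. for uniform data. Choose $b_j$ so large that $Q_j(Z^{2b_j})\le e_j^3$ with probability at least $1-2^{-j}$. Then take $H_j$ from Lemma 1 with $b=b_j$, $n=2b_j$ and error $2^{-j}$.

Consider two samples of size $b_j$. On the event of Lemma 1, the component $H_j$ contributes $e_j$ to the marginal likelihood of each sample and nothing to that of their union. By Markov's inequality, with probability at least $1-2^{-j}$ the later components contribute at most $2^j\sum_{l>j}e_l=O(2^je_j^3)$ to the pooled marginal likelihood. Hence, with probability at least $1-3\cdot2^{-j}$, we have $1/B=O(2^je_j)$. This tends to zero, and the Borel–Cantelli lemma finishes the proof. ◁

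For Theorem 5 we use histograms whose depth is a real number, so that the gain from increasing the resolution arrives gradually. Let $f^{[d]}$ be the function obtained by averaging $f$ over each dyadic interval of depth $d$. For $\tau\ge4$ and $d=\lfloor\tau\rfloor$ define

$$\mathcal F_\tau=\{\text{densities }f:\ f=f^{[d+1]},\ f\le2^{\tau-d}f^{[d]}\},\qquad L_\tau(x^N)=\max_{f\in\mathcal F_\tau}\log f(x^N).$$

These sets increase with $\tau$. Each is compact and convex, of dimension less than $2^{\tau+1}$. Its constraints are preserved when $f$ is rescaled separately on each interval of depth $d$. Moreover,

$$0\le L_{\tau'}(x^N)-L_\tau(x^N)\le N(\tau'-\tau)\log2\qquad(\tau\le\tau'). \tag{18}$$

It suffices to check (18) for $d\le\tau\le\tau'\le d+1$. On each interval of depth $d$, a density $f\in\mathcal F_{\tau'}$ takes values $(1\pm y)f^{[d]}$ with $0\le y\le2^{\tau'-d}-1$. Replacing $y$ by $\min(y,2^{\tau-d}-1)$ gives $g\in\mathcal F_\tau$ with $f\le2^{\tau'-\tau}g$, as required.

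For $j\ge1$ put $\tau_j=4+\log_2j$, and let $\Gamma_j$ be normalized Lebesgue measure on $\mathcal F_{\tau_j}$ in its affine hull. Let $\mathcal K_j$ be the set of positive densities whose logarithm has Lipschitz constant at most $\log j$. For the supremum distance between logarithms, $\mathcal K_j$ contains a $1/m$-net of cardinality $\exp\{O_j(m)\}$; see [7]. Following the use of nets in [20], let $\Lambda_j$ choose $m\ge1$ with probability $2^{-m}$, and then choose a uniform element of this net. Define

$$\Pi=\gamma\sum_{j\ge1}e^{-2^j}(\Gamma_j+\Lambda_j),$$

where $\gamma$ is the normalizing constant. Note that $\Lambda_1$ is concentrated at the uniform density. The prior of Theorem 5 is $\Pi^*$, formed with the sixteen intervals of depth 4.

**Lemma 3.** *Let $\tau(n)=4+\log_2\log_2n$. Uniformly in $N\le n$ and $x^N$,*

$$\log M^*(x^N)=L_{\tau(n)}(x^N)+o(n).$$

*Proof.* Put $\ell=\log_2n$ and $j_\pm=\lceil\ell\pm\sqrt\ell\,\rceil$, and write $\tau_\pm=\tau_{j_\pm}$. For large $n$ we have $\tau_-\le\tau(n)\le\tau_+$, and $\tau_+-\tau_-\to0$. By (18) it is enough to prove

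$$L_{\tau_-}-o(n)\le\log M^*\le L_{\tau_+}+o(n).$$

For the lower bound we use the shrinking argument of [2]. Let $f$ attain $L_{\tau_-}(x^N)$. The set $\frac n{n+1}f+\frac1{n+1}\mathcal F_{\tau_-}$ has $\Gamma_{j_-}$-measure at least $(n+1)^{-32j_-}$. Each of its members has likelihood at least $f(x^N)/e$. Therefore

$$\log M(x^N)\ge L_{\tau_-}(x^N)-2^{j_-}-32j_-\log(n+1)-O(1).$$

The subtracted terms are $o(n)$, and Theorem 2(a) transfers the bound to $M^*$.

For the upper bound, split $q=q_1+q_2$ in (13) into the contributions of the indices $j\le j_+$ and $j>j_+$. The atom at the uniform density gives $q_1(x_S)\ge\gamma e^{-2}16^{|S|}$. Every density in $\mathcal F_{\tau_j}\cup\mathcal K_j$ satisfies $f^\circ\le16j$. For large $n$ and all $j>j_+$, we have $2^j=n2^{j-\ell}\ge2n\log j$. Hence, for $|S|\le n$ and large $n$,

$$\frac{q_2(x_S)}{q_1(x_S)}\le2e^2\sum_{j>j_+}e^{-2^j}j^n\le2e^2\sum_{j>j_+}e^{-2^{j-1}}\le\frac1n.$$

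A partition has at most $n$ blocks. So $M^*$ is at most $e$ times the marginal likelihood obtained from (6) when $\Pi$ is conditioned on $j\le j_+$.

Put $\eta_n=(\log j_+)/(8j_+)$. For each density $f$ of index at most $j_+$ there is $g\in\mathcal F_{\tau_+}$ with $f\le e^{\eta_n}g$ and with the same masses on the $A_t$. Indeed, take $g=f$ for the histograms and $g=f^{[\lfloor\tau_+\rfloor]}$ for members of $\mathcal K_j$. By convexity and the rescaling property, every density (6) built from such $f$ is at most $e^{\eta_n}$ times a member of $\mathcal F_{\tau_+}$. Thus $\log M^*\le1+n\eta_n+L_{\tau_+}$, and $\eta_n\to0$. ◁

*Proof of Theorem 5.* Part (a) is a case of Theorem 3.

Let $\hat P_i$ and $\hat P$ be the empirical distributions of $X_i$ and $Z$. Write $D_d$ for divergence on the dyadic partition of depth $d$, and put $\hat J_d=\sum_i(n_i/n)D_d(\hat P_i\|\hat P)$. This quantity is nondecreasing in $d$. We claim that, for $d=\lfloor\tau\rfloor$,

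$$n\hat J_d\le\sum_iL_\tau(X_i)-L_\tau(Z)\le n\hat J_{d+1}. \tag{19}$$

Let $f$ attain $L_\tau(Z)$, and let $F$ be its distribution. Rescale $f$ on each interval $I$ of depth $d$ to have mass $\hat P_i(I)$, and use the result as a candidate for $L_\tau(X_i)$. The middle of (19) is then at least $\sum_in_iD_d(\hat P_i\|F)\ge n\hat J_d$.

Conversely, let $f_i$ attain $L_\tau(X_i)$, and use $\bar f=\sum_i(n_i/n)f_i$ as a candidate for $L_\tau(Z)$. The middle of (19) is at most $\sum_i\log\{f_i(X_i)/\bar f(X_i)\}$. On each occupied interval of depth $d+1$, the numbers $n_if_i/(n\bar f)$ form a constant probability vector. Replacing it by the observed proportions of the $k$ samples in that interval can only increase the sum, and gives $n\hat J_{d+1}$. This proves (19).

By Lemma 3 and (19), for each fixed $d$ and uniformly in the data,

$$\hat J_d-o(1)\le n^{-1}\log B\le\hat J_{\lfloor\tau(n)\rfloor+1}+o(1). \tag{20}$$

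The left side converges a.s. to the value of $J$ on the partition of depth $d$. By martingale convergence for the bounded densities $g_i$, this value tends to $J$ as $d\to\infty$.

The partition on the right of (20) has at most $32\log_2n$ intervals. By Hoeffding's inequality and the Borel–Cantelli lemma, a.s. all its empirical frequencies are eventually within $n^{-1/3}$ of the true probabilities. The function $x\log x$ is Hölder continuous of order $1/2$ on $[0,1]$, so replacing frequencies by probabilities changes the right side by $O(n^{-1/6}\log n)$. By the data processing inequality, the resulting value is at most $J$ computed with the weights $n_i/n$. That quantity tends to $J$ by bounded convergence. This proves (b).

For (c), fix $d$. By (20), $B<1$ implies $\hat J_d\le\varepsilon_n$ for a deterministic sequence $\varepsilon_n\to0$. On this partition there are polynomially many possible tuples $(Q_1,\dots,Q_k)$ of empirical distributions. Each has probability at most $\exp\{-\sum_in_iD_d(Q_i\|P_i)\}$. Every limit of tuples with $\hat J_d\le\varepsilon_n$ has equal components. Compactness and lower semicontinuity therefore give

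$$\limsup n^{-1}\log P(B<1)\le-\min_Q\sum_i\lambda_iD_d(Q\|P_i)=\log\sum_I\prod_iP_i(I)^{\lambda_i}.$$

The right side tends to $\log\rho$ as $d\to\infty$, again by martingale convergence.

The converse is the usual change of measure. We may assume $\rho>0$. Let $Q$ have $\nu$-density $g=\prod_ig_i^{\lambda_i}/\rho$, so that $\sum_i\lambda_iD(Q\|P_i)=-\log\rho$. Suppose a test accepts with probability at least $c>0$ when all samples come from $Q$. By the law of large numbers, for large $n$ it then has probability at least $c/2$ of accepting while

$$\sum_i\log\{g(X_i)/g_i(X_i)\}\le n(\varepsilon-\log\rho).$$

Under $P_1,\dots,P_k$ this event has probability at least $(c/2)\rho^ne^{-n\varepsilon}$. This proves the second assertion of (c). By (a) it applies to our own test, which completes the first.

For (d), choose $j$ with $\log j\ge l$. For $f\in\mathcal K_j$, take $g$ in the $1/m$-net with $|\log(f/g)|\le1/m$. Then

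$$D(f\|g)\le\int(f-g)\log(f/g)\le2/m^2.$$

The prior mass of $g$ is at least $\exp\{-O_j(m)\}$, so the redundancy of $\Pi$ is at most $2n/m^2+O_j(m)$. Take $m=\lceil n^{1/3}\rceil$ and apply Theorem 2(a). ◁

*Proof of Theorem 6.* The marginal likelihood is $M=G\prod_{t=1}^{16}\tilde M_t$. Here $G$ is as in (13), and $\tilde M_t$ is (4) evaluated at the observations in $A_t$, or $1$ if there are none.

Given the table $(N_{it})$, the allocations inside the sixteen intervals are independent and uniform. Apply Theorem 1 in each interval, omitting empty samples and noting that $u_0=1$. By (11), the conditional average of the factor belonging to $A_t$ is at most

$$\frac{u_{N_t}}{\prod_iu_{N_{it}}}\le\prod_{i=2}^k\frac1{u_{n_i}}\le\prod_{i=2}^k\tfrac43n_i^{1/4}.$$

The product of the sixteen factors therefore has average at most $\prod_{i\ge2}(4/3)^{16}n_i^4$. Combining this with (15) and (16) for $r=16$ proves the bound in (a). Under (A) the bound is summable in $n$, which gives the a.s. convergence.

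Put $a_l=\sigma(1-\sigma)_{l-1}/l!$, so that $a_l\ge3/(16l^2)$ for $\sigma=3/4$. Since $\theta=\sigma$, formula (3) for $N$ observations reads

$$\phi(\pi)=\frac{|\pi|!}{N!\,u_N}\prod_{S\in\pi}|S|!\,a_{|S|}. \tag{21}$$

For (b), refine the bins of $g$ by the $A_t$, obtaining at most $m+15$ bins. In each $\tilde M_t$ keep only the term whose blocks are the contents of the occupied bins $I$, each block being assigned the uniform density on its bin. With $N_I$ the bin counts, (21) gives

$$M(x^n)\ge(n+1)^{-15}\frac{\prod_IN_I!}{n!}\prod_{I:N_I>0}a_{N_I}v_I|I|^{-N_I}\ge(n+1)^{-15}g(x^n)\prod_{I:N_I>0}a_{N_I}v_I.$$

Since $v_I\ge2^{-2d-1}$, this proves (b).

If $\int f\log f<\infty$, then

$$D(f\|f^{[d]})=\int f\log f-\int f^{[d]}\log f^{[d]}\longrightarrow0$$

by martingale convergence and Fatou's lemma. Apply (b) with $g=f_i^{[d]}$, use the strong law, and let $d\to\infty$. This gives $\limsup W/n\le0$ a.s., so (c) follows from Lemma 2.

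For (d), fix a dyadic interval $I\subseteq A_t$. Consider unordered collections of $m$ disjoint nonempty blocks of the observations in $I$ that leave exactly $j$ of those observations unused. Each block $S$ is marked with a dyadic interval $I'\subseteq I$ containing it, and has weight $|S|!\,a_{|S|}v_{I'}|I'|^{-|S|}$. Let $T_I(j,m)$ be the sum, over these marked collections, of the product of the weights. By (21),

$$\tilde M_t=\frac1{N_t!\,u_{N_t}}\sum_mm!\,T_{A_t}(0,m).$$

If $I$ contains no observation, the only nonzero entry is $T_I(0,0)=1$. If it contains one, the nonzero entries are $T_I(1,0)=1$ and, by summing a geometric series, $T_I(0,1)=2a_1v_I/|I|$. Otherwise, let $T'$ be the convolution, in both indices, of the arrays for the two halves of $I$. Choosing $h$ of the unused observations and grouping them into $l$ blocks marked with $I$ gives

$$T_I(j,m)=\sum_{h,l\ge0}T'(j+h,m-l)\,\frac{(j+h)!}{j!}\,\frac{v_I^l}{l!\,|I|^h}\,a^{*l}_h,$$

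where $a^{*l}$ is the $l$-fold convolution of $(a_1,a_2,\dots)$ and $a^{*0}_h=1\{h=0\}$. Each such step takes $O(n^4)$ operations, and at most $nd$ dyadic intervals contain two or more observations. This proves (d). ◁
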